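# A Sharp Computational Threshold for Robust Data-Collection Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning policy evaluation, a behavior policy tuned in a simulator can lose its low variance in the real environment. *Robust behavior policy search* guards against this by training against an adversary that changes the transitions to maximize variance, subject to a Kullback–Leibler (KL) penalty. However, the existing global convergence guarantee assumes an oracle for the adversary's nonconcave problem, and the method proposed for that problem is only known to reach stationary points. In this work, we determine when the oracle can be implemented. We prove that there is a universal constant $\kappa$, with $3/(2e)\le\kappa\le\sqrt2$, that separates two regimes for estimators of range $B$ and time-dependent Markov transitions. If the penalty coefficient is at least $\kappa B^2$, the adversary's problem is concave in the occupancy measure and stochastic gradient ascent finds its global maximum. At any smaller multiple of $B^2$, the problem is NP-hard to approximate. The same constant governs the search for the robust behavior policy itself. The main tool is a curvature inequality for Markov trajectory distributions that does not depend on the horizon or the number of states.

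## 1 Introduction

Policy evaluation in reinforcement learning (RL) is expensive when episodes must be collected in a real system. Behavior policy search (BPS) lowers this cost by choosing a data-collecting policy under which an off-policy estimator has small variance (Hanna et al., 2017). When the search is run in a simulator, the benefit depends on the simulator being accurate.

Chen et al. (2026) make BPS robust through a minimax formulation. An inner loop finds transitions that maximize the evaluation variance, optionally with a KL penalty that keeps them near the simulator. An outer loop updates the behavior policy against those transitions. They prove global convergence of the outer loop, provided each inner problem is solved to approximate global optimality. For the inner loop, they prove only that the gradient vanishes.

This leaves the central question open: can the worst-case transitions, and hence the robust behavior policy, actually be found? Dynamic programming does not apply, because a squared estimator couples all steps of a trajectory while a Markov adversary sees only the current state and action.

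We answer this question for the KL-penalized problem with a **sharp computational threshold**. We make four contributions: **(1)** We bound the curvature of the family of Markov trajectory distributions by a universal constant $\kappa$ (Section 4.1); **(2)** Above the threshold set by $\kappa$, we prove that the transition-gradient method converges to the global maximum, and give a polynomial-time method whose iteration count is independent of the horizon (Sections 4.2 and 4.3); **(3)** We solve the full minimax problem without an oracle (Section 5); **(4)** We prove that both loops are NP-hard everywhere below the threshold (Section 6).

| Problem | Randomized polynomial time | NP-hard |
|---|---|---|
| Inner loop, any estimator of range $B$ | $\eta\ge\kappa B^2$ | $\eta<\kappa B^2$ |
| Outer loop, importance sampling | $\eta\ge\kappa\beta$ | $\eta<\kappa\beta$ |
| Inner loop, on-policy sum of rewards | $\eta\ge\kappa B^2/4$ | $\eta<B^2/8$ |
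| Inner loop, one kernel shared by all $T$ steps | none | every $\eta>0$ |

*Table 1: Here $\eta$ is the penalty coefficient, and $\beta$ is the range of the importance weight times the squared return.*

## 2 Related Work

**Behavior Policy Search.** Hanna et al. (2017, 2024) minimize importance sampling variance by gradient descent, and show that it is convex for linear-softmax policies. Liu and Zhang (2024) and Liu et al. (2025) derive variance-reducing behavior policies in closed form. These works fix the transitions. The adversarial formulation, its gradient expressions and the double-loop scheme are due to Chen et al. (2026). We supply the missing global analysis of the inner loop.

**Robust MDPs and Variance Criteria.** For expected return, rectangular uncertainty is handled by dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005), while non-rectangular uncertainty is NP-hard (Wiesemann et al., 2013; Kitamura et al., 2026). Mannor and Tsitsiklis (2011) show that mean–variance optimization is NP-hard, through instances in which variance is minimized. In contrast, we maximize variance and locate the amount of regularization at which hardness ends.

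**Mean-Field Optimization.** The closest positive results concern product distributions. Cen et al. (2022) prove an ascent inequality for bounded potential games that does not depend on the number of players, and deduce convergence to a stationary point. Bhattacharya et al. (2023) prove global contraction of mean-field inference under weak interaction, mainly for two blocks. We treat Markov chains, in which changing one transition changes the state distribution at all later steps, and we obtain matching hardness.

**Proof Techniques.** Our curvature bound uses a forward–backward martingale decomposition in the spirit of Lyons and Zheng (1988), together with the summation argument of martingale $H^1$–BMO duality (Garsia, 1973). Our algorithm combines conditional-entropy mirror descent (Neu et al., 2017), soft Bellman recursions (Ziebart et al., 2010) and relative smoothness (Lu et al., 2018). Turning a gadget with two optima into a Max-Cut instance follows the strategy of Sly (2010) for spin systems.

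## 3 Background

### 3.1 Markov Decision Process

We consider a Markov decision process (MDP) with finite state and action spaces, initial distribution $\nu$ and horizon $T$. A trajectory is $H=(S_0,A_0,\dots,S_T)$. A transition function $p=(p_1,\dots,p_T)$ draws $S_t$ from $p_t(\cdot|S_{t-1},A_{t-1})$. Under a policy $\mu$, the trajectory has law $P_{p,\mu}$.

The simulator has a known transition function $p^0$. The adversary may choose any $p$ supported within $p^0$, since other choices have infinite penalty. Transitions and Markov policies may depend on time, which is equivalent to including the time step in the state. Section 6.2 examines this convention.

### 3.2 Robust Behavior Policy Search

The goal is to estimate the expected return $g(H)$ of a Markov target policy $\pi_e$ from trajectories of a behavior policy $\pi_\theta$. Let $X(H)$ be any estimator computed from one trajectory, with values in an interval of length $B$. The importance sampling (IS) estimator is $\rho_\theta g$, where $\rho_\theta$ is the product over the trajectory of the ratios $\pi_e/\pi_\theta$.

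For a fixed Markov behavior policy $\mu=\pi_\theta$ and a coefficient $\eta>0$, the penalized inner problem of Chen et al. (2026, Section 4.1) is

$$\max_p\ F(p)\doteq\mathbb V_{p,\mu}[X]-\eta\,\mathrm{KL}(P_{p,\mu}\,\|\,P_{p^0,\mu}).\tag{1}$$

### 3.3 Occupancy Measures

Call $e_t\doteq(t,S_{t-1},A_{t-1},S_t)$ the $t$-th *edge* of the trajectory. Let $\mathcal E$ be the set of edges with positive probability under $P_{p^0,\mu}$. The *occupancy measure* $d$ of $p$ assigns to each edge its probability under $P_{p,\mu}$.

Let $d_t(s)$ be the total mass of the edges entering $s$ at time $t$, with $d_0=\nu$. The occupancy measures form the polytope

$$\mathcal D=\Big\{d\in\mathbb R_{\ge0}^{\mathcal E}:\ \sum_{s'}d(t+1,s,a,s')=\mu_t(a|s)\,d_t(s)\ \text{ for all }t,s,a\Big\}.$$

Its relative interior $\mathcal D^\circ$ consists of the strictly positive elements and contains the simulator's occupancy measure $d^0$. The trajectory law is

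$$P_d(h)=\frac{\prod_{t=1}^{T}d(e_t)}{\prod_{t=1}^{T-1}d_t(s_t)}.\tag{2}$$

Since $P_d(h)\le\min_t d(e_t)$, this law is continuous on all of $\mathcal D$. We write $K(d,d')\doteq\mathrm{KL}(P_d\|P_{d'})$ and regard $F$ as a function of $d$.

For $d\in\mathcal D^\circ$ and a nonzero direction $u$ parallel to $\mathcal D$, dots denote derivatives at $\lambda=0$ along $d+\lambda u$. The Fisher information in this direction is $I\doteq\sum_h\dot P(h)^2/P(h)$. It is positive because $u$ is the edge marginal of $\dot P$.

## 4 Solving the Inner Loop

In this section, we first bound how nonlinear the trajectory law can be as a function of $d$. We then use that bound to solve (1).

### 4.1 Curvature of Trajectory Distributions

An expected sum of rewards is linear in $d$. The expectation of a general function of the trajectory is not, since (2) has $2T-1$ factors. The following constant measures the largest possible departure from linearity.

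**Definition 4.1 (Curvature Constant).**

$$\kappa\doteq\sup\frac{\sum_h|\ddot P(h)|}{2I},$$

where the supremum is over all finite MDPs, horizons, Markov policies, points $d\in\mathcal D^\circ$ and directions $u$.

**Theorem 4.2 (Horizon-Free Curvature).** *For a function $f$ of the trajectory, let $\sigma^2$ be the largest value of $\mathbb V_d[f\mid e_1,\dots,e_t]$ over all $t$ and all prefixes. Then*

$$\Big|\sum_h f(h)\ddot P(h)\Big|\le2\sqrt2\,\sigma I.$$

*Moreover, $3/(2e)\le\kappa\le\sqrt2$.*

Appendix A.1 gives the proof. The key point is that the score $\dot P/P$ is both a forward and a backward martingale sum. The second derivative pairs the partial sums of one with the increments of the other, so no factor of $T$ is lost.

Since $\sum_h\ddot P(h)=0$, every $f$ with values in an interval of length $\beta$ satisfies

$$\Big|\sum_h f(h)\ddot P(h)\Big|\le\kappa\beta I.\tag{3}$$

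### 4.2 Global Convergence of the Transition Gradient

Define $\eta_c\doteq\kappa B^2$. If $X$ is a sum of functions of single edges, as for on-policy Monte Carlo with additive rewards, define $\eta_c\doteq\kappa B^2/4$ instead.

**Theorem 4.3 (Hidden Concavity).** *The variance $V(d)\doteq\mathbb V_d[X]$ satisfies*

$$-2B^2I\le\ddot V\le\eta_cI,\qquad\ddot F\le-(\eta-\eta_c)I.$$

*In particular, $F$ is concave on $\mathcal D$ whenever $\eta\ge\eta_c$.*

Appendix A.2 gives the proof. The explicit condition $\eta\ge\sqrt2B^2$ always suffices. Concavity also persists under any convex constraint on $d$, such as a convex rectangular uncertainty set.

We now apply this to the stochastic method of Chen et al. (2026), with the tabular softmax parameterization $p_{\omega,t}(s'|s,a)\propto p^0_t(s'|s,a)\exp\omega(t,s,a,s')$. Write $P_\omega$ for the trajectory law. Their penalized gradient has the unbiased estimate

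$$\hat g=\Big[X(H)^2-2X(H')X(H)-\eta\Big(1+\log\frac{P_\omega(H)}{P_{p^0,\mu}(H)}\Big)\Big]\nabla_\omega\log P_\omega(H),$$

where $H$ and $H'$ are independent draws from $P_\omega$. Minibatch averages may be used as well.

**Theorem 4.4 (Global Convergence of the Transition Gradient).** *Let $\eta\ge\eta_c$, and let the step sizes $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. From any initial point, the iterates $\omega_{k+1}=\omega_k+\alpha_k\hat g_k$ satisfy $F(p_{\omega_k})\to\max_pF(p)$ almost surely.*

Appendix A.3 gives the proof. No projection or boundedness assumption on the iterates is needed.

### 4.3 A Horizon-Free Rate

For a finite-time guarantee, we take steps in the geometry of $K$. Given edge weights $w\in\mathbb R^{\mathcal E}$, set $W_T=0$ and compute backward

$$Q_{t-1}(s,a)=\log\sum_{s'}p^0_t(s'|s,a)\,e^{w(t,s,a,s')+W_t(s')},\qquad W_{t-1}(s)=\sum_a\mu_{t-1}(a|s)\,Q_{t-1}(s,a).$$

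The *tilted* transition function is $p^w_t(s'|s,a)\doteq p^0_t(s'|s,a)\,e^{w(t,s,a,s')+W_t(s')-Q_{t-1}(s,a)}$. We write $d[w]$ for its occupancy measure.

Let $f\doteq(X-\mathbb E_dX)^2$. As shown in Appendix A.4, the gradient of $V$ at the edge $e=(t,s,a,s')$ is

$$G_d(e)=\mathbb E_d[f\mid e_t=e]-\mathbb E_d[f\mid S_{t-1}=s].\tag{4}$$

> **Algorithm 1: Occupancy Mirror Ascent**
> 1. **Input:** a coefficient $\eta$, a smoothness parameter $L$, a number of iterations $n$. Set $w_0=0$.
> 2. **For** $k=0,\dots,n-1$:
>    - Compute $d^k=d[w_k]$ and a Monte Carlo estimate $\hat G_k$ of $G_{d^k}$.
>    - Set $w_{k+1}=(\hat G_k+Lw_k)/(\eta+L)$.
> 3. **Return** $p^{w_n}$.

**Theorem 4.5 (Inner Loop Complexity).** *Let $\eta\ge\eta_c$, $L=2B^2$ and $q\doteq(\eta_c+L)/(\eta+L)$. If $\|\hat G_k-G_{d^k}\|_\infty\le\xi$ for all $k$, then*

$$\max_pF(p)-F(p^{w_n})\le4B^2\min\{q^n,1/n\}+2nT\xi.$$

*Consequently, an $\epsilon$-optimal transition function is found with probability at least $1-\delta$, using time and evaluations of $X$ polynomial in the input size, $B^2/\epsilon$ and $\log(1/\delta)$.*

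Appendix A.4 gives the proof. The convergence is linear strictly above the threshold. The algorithm does not need the value of $\kappa$.

## 5 Solving the Outer Loop

We now optimize the behavior policy for the IS estimator. The return $g$ is a sum of rewards, normalized to $[0,1]$. In this section we measure the penalty under the *target* policy, so that the plausibility of a transition function does not depend on how data are collected.

Take occupancy measures with $\mu=\pi_e$. A change of measure gives the penalized variance

$$\mathcal L(\theta,d)=\mathbb E_d[\rho_\theta g^2]-(\mathbb E_dg)^2-\eta K(d,d^0).$$

We minimize $\Phi(\theta)\doteq\max_d\mathcal L(\theta,d)$. In every environment $d$, the IS variance of $\pi_\theta$ is at most $\Phi(\theta)+\eta K(d,d^0)$.

**Assumption 5.1.** The set $\Theta$ is compact and convex with diameter $D$. On trajectories possible under $P_{p^0,\pi_e}$, the weight $\rho_\theta(h)$ is finite, convex and differentiable in $\theta$, with $\|\nabla_\theta\rho_\theta(h)\|\le L_\Theta$. For each $\theta$, the values of $\rho_\theta g^2$ on these trajectories lie in an interval of length $\beta$.

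The behavior policy may depend on history. Linear-softmax policies satisfy the assumption because $\log\rho_\theta$ is convex. So do mixtures of fixed policies that run $\pi_e$ for the whole episode with probability at least $\alpha$ (Hesterberg, 1995). For those mixtures, $\beta=1/\alpha$ is valid at every horizon.

> **Algorithm 2: Oracle-Free Robust Behavior Policy Search**
> 1. **Input:** $\theta_0\in\Theta$, a tolerance $\epsilon$, a number of iterations $n$.
> 2. **For** $i=0,\dots,n-1$:
>    - Run Algorithm 1 with $L=2\beta+1$ and $f=\rho_{\theta_i}g^2-2(\mathbb E_dg)g$ in (4), to expected suboptimality $\epsilon$.
>    - Draw $H$ under $\pi_e$ and the returned transitions, and set $\mathcal G_i=g(H)^2\nabla_\theta\rho_{\theta_i}(H)$.
>    - Set $\theta_{i+1}=\mathrm{Proj}_\Theta\big[\theta_i-\frac{D}{L_\Theta\sqrt n}\mathcal G_i\big]$.
> 3. **Return** $\bar\theta=\frac1n\sum_{i=0}^{n-1}\theta_i$.

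**Theorem 5.2 (Oracle-Free Global Convergence).** *Let Assumption 5.1 hold and $\eta\ge\kappa\beta$. Then $\mathcal L$ is convex–concave and has a saddle point $(\theta^*,d^*)$. Algorithm 2 satisfies*

$$\mathbb E\,\Phi(\bar\theta)-\min_{\theta\in\Theta}\Phi(\theta)\le\frac{DL_\Theta}{\sqrt n}+\epsilon.$$

*Each iteration uses one projection, and time and evaluations of $\rho_\theta$ polynomial in the input size, $\beta$, $1/\eta$ and $1/\epsilon$.*

Appendix A.5 gives the proof. The saddle point has a direct interpretation: the robust behavior policy is an ordinary BPS optimum for a single Markov simulator, the one with occupancy measure $d^*$.

## 6 Hardness Results

### 6.1 Below the Threshold

We call a family of problems *hard to approximate* if there are constants $\epsilon>0$ and $T$ such that finding an $\epsilon$-optimal solution is NP-hard on its instances of horizon $T$. At constant horizon there are polynomially many trajectories, so estimators and policies can be given as tables. All coefficients below are fixed positive rationals.

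**Theorem 6.1 (Sharpness of the Threshold).** *Let $\eta<\kappa$.*

*(a) The inner problem (1) with $B=1$ is hard to approximate.*

*(b) Minimizing $\Phi$ under Assumption 5.1 with $\beta=1$ is hard to approximate, even when $\Theta=[0,1]$.*

Appendix A.6 gives the proof. Part (a) uses a general trajectory-dependent estimator, and part (b) uses history-dependent behavior policies. Both are covered by the positive results, so the threshold is exact for those classes. The scale $B^2$ is unavoidable even for the simplest estimator.

**Theorem 6.2 (On-Policy Monte Carlo).** *For every fixed ratio $\eta/B^2<1/8$, problem (1) is hard to approximate when $X$ is the on-policy sum of rewards and $T=4$.*

Appendix A.7 gives the proof.

### 6.2 Time-Homogeneous Transitions

Chen et al. (2026) write their transition function without a time index. If the state does not record the time, this restricts the adversary to one kernel for all steps. With a fixed horizon, no penalty makes that restricted problem tractable.

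**Theorem 6.3 (A Shared Kernel with a Fixed Horizon).** *For every $\eta>0$, maximizing (1) subject to $p_1=\dots=p_T$ is hard to approximate, even for on-policy Monte Carlo with a terminal reward in $\{0,1\}$.*

The obstacle is the fixed deadline. In the discounted model, time-homogeneous transitions retain concavity.

**Proposition 6.4 (A Shared Kernel with a Geometric Horizon).** *Suppose the episode stops after each transition with probability $1-\gamma>0$, and $\mu$, $p^0$ and $p$ do not depend on time. If $\eta\ge\sqrt2B^2$, then $F$ is concave in the expected transition counts, on the set where these are positive.*

Appendix A.8 proves both statements. For fixed horizons, the remedy is to let the adversary depend on time. The resulting guarantee still covers every time-homogeneous environment.

## 7 Conclusion

We have determined the computational threshold of KL-penalized robust behavior policy search. Above the threshold, the inner problem is concave and the minimax problem is solvable without an oracle. Below it, both are NP-hard.

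Three limitations remain. We know $\kappa$ only to lie between $0.55$ and $1.42$. The algorithms use a tabular adversary. Finally, the tractable regime permits only moderate perturbations, especially when importance weights are large, although Theorem 6.1 shows that no guarantee based on the range alone can do better.

## References

- Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*.
- Bhattacharya, A., Pati, D., and Yang, Y. (2023). On the convergence of coordinate ascent variational inference. arXiv:2306.01122.
- Cen, S., Chen, F., and Chi, Y. (2022). Independent natural policy gradient methods for potential games. arXiv:2204.05466.
- Chen, C., Liu, S. D., Luo, L., Chandra, R., Jiang, N., and Zhang, S. (2026). Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146.
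- Garsia, A. M. (1973). *Martingale Inequalities*. Benjamin.
- Hanna, J. P., Thomas, P. S., Stone, P., and Niekum, S. (2017). Data-efficient policy evaluation through behavior policy search. *ICML*.
- Hanna, J. P., Chandak, Y., Thomas, P. S., White, M., Stone, P., and Niekum, S. (2024). Data-efficient policy evaluation through behavior policy search. *JMLR*.
- Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*.
- Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*.
- Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D., and Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177.
- Liu, S., Chen, C., and Zhang, S. (2025). Doubly optimal policy evaluation for reinforcement learning. *ICLR*.
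- Liu, S. and Zhang, S. (2024). Efficient policy evaluation with offline data informed behavior policy design. *ICML*.
- Lu, H., Freund, R. M., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*.
- Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*.
- Mannor, S. and Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. *ICML*.
- Neu, G., Jonsson, A., and Gómez, V. (2017). A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.
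- Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- Ziebart, B. D., Bagnell, J. A., and Dey, A. K. (2010). Modeling interaction via the principle of maximum causal entropy. *ICML*.

## A Proof

### A.1 Proof of Theorem 4.2

**Step 1: two martingales.** Let $u_t(s)$ be the sum of $u$ over the edges entering $s$ at time $t$. For $t<T$, this is also its sum over the edges leaving $s$. Define

$$a_t\doteq\frac{u(e_t)}{d(e_t)},\qquad b_t\doteq\frac{u_t(S_t)}{d_t(S_t)}\ \ (0<t<T),\qquad b_0=b_T\doteq0,$$

and put $Z_t\doteq a_t-b_{t-1}$ and $Y_t\doteq a_t-b_t$.

Given the earlier edges, $e_t$ is an edge $e$ leaving $S_{t-1}$ with probability $d(e)/d_{t-1}(S_{t-1})$. Given the later edges, it is an edge $e$ entering $S_t$ with probability $d(e)/d_t(S_t)$. Therefore

$$\mathbb E[Z_t\mid e_1,\dots,e_{t-1}]=0,\qquad\mathbb E[Y_t\mid e_{t+1},\dots,e_T]=0.$$

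The cases of $Z_1$ and $Y_T$ hold because $u$ sums to zero at each time step.

By (2), the score is $M\doteq\dot P/P=\sum_tZ_t=\sum_tY_t$. Orthogonality of martingale differences gives

$$I=\sum_t\mathbb EZ_t^2=\sum_t\mathbb EY_t^2.$$

Let $U_t\doteq\sum_{k\le t}Y_k=\sum_{k\le t}Z_k-b_t$, with $U_0=0$. Differentiating (2) twice, and using $a_t^2-b_{t-1}^2=Z_t^2+2b_{t-1}Z_t$, we get

$$\frac{\ddot P}{P}=M^2-\sum_{t=1}^T(a_t^2-b_{t-1}^2)=2\sum_{t=1}^TU_{t-1}Z_t.\tag{5}$$

**Step 2: a maximal inequality.** Set $R_{T+1}=0$ and $R_t=\max\{0,Y_t+R_{t+1}\}$, so that $R_1=\max_{0\le t\le T}U_t$. Since $R_{t+1}$ depends only on edges after $e_t$,

$$\mathbb ER_t^2\le\mathbb E(Y_t+R_{t+1})^2=\mathbb EY_t^2+\mathbb ER_{t+1}^2.$$

Hence $\mathbb E(\max_tU_t)^2\le I$. The same argument applies to $-U$, so $\mathbb E\max_tU_t^2\le2I$.

**Step 3: pairing with $f$.** Let $\Delta_t\doteq\mathbb E[f|e_1,\dots,e_t]-\mathbb E[f|e_1,\dots,e_{t-1}]$ and $N_t\doteq\max_{k\le t}U_k^2$. Both are functions of $e_1,\dots,e_t$. By (5) and Cauchy–Schwarz,

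$$\Big|\sum_hf\ddot P\Big|=2\Big|\mathbb E\sum_t\Delta_tU_{t-1}Z_t\Big|\le2\sqrt I\,\Big(\mathbb E\sum_tN_{t-1}\Delta_t^2\Big)^{1/2}.$$

Since $\mathbb E[\sum_{t>k}\Delta_t^2\mid e_1,\dots,e_k]=\mathbb V[f\mid e_1,\dots,e_k]\le\sigma^2$, Step 2 gives

$$\mathbb E\sum_tN_{t-1}\Delta_t^2=\mathbb E\sum_{k=1}^{T-1}(N_k-N_{k-1})\sum_{t>k}\Delta_t^2\le\sigma^2\,\mathbb EN_{T-1}\le2\sigma^2I.$$

This proves the inequality. For $f=\mathbf 1\{\ddot P>0\}$ we have $\sigma\le1/2$ and $\sum_hf\ddot P=\frac12\sum_h|\ddot P|$. Hence $\kappa\le\sqrt2$.

**Step 4: the lower bound.** Toss $m$ coins, each with heads probability $x/m$, and return to a common state after each toss. The occupancy measure is affine in $x$, and $I=m/(m-1)$ at $x=1$.

The probability of exactly one or two heads is a polynomial in $x$. It converges to $e^{-x}(x+x^2/2)$ locally uniformly on $\mathbb C$, so its second derivative at $x=1$ converges to $-3/(2e)$. By (3), $\kappa\ge3/(2e)$. ∎

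### A.2 Proof of Theorem 4.3

The edge marginals of $P_{d+\lambda u}$ are affine in $\lambda$. Thus

$$\sum_h\ddot P(h)\varphi(h)=0\quad\text{whenever $\varphi$ is a sum of functions of single edges.}\tag{6}$$

For any $d'\in\mathcal D^\circ$, the function $\log(P_d/P_{d'})$ is such a sum. The second derivative of $K(\cdot,d')$ is therefore

$$\ddot K=\sum_h\ddot P\Big(1+\log\frac{P_d}{P_{d'}}\Big)+\sum_h\frac{\dot P^2}{P}=I.\tag{7}$$

Let $v\doteq\mathbb E_dX$. Differentiating $V=\mathbb E_dX^2-v^2$ gives

$$\dot V=\sum_h\dot P\,(X-v)^2,\qquad\ddot V=\sum_h\ddot P\,(X-v)^2-2\dot v^2.$$

Since $(X-v)^2\in[0,B^2]$, (3) bounds the sum in $\ddot V$ by $\kappa B^2I$ in absolute value. If $X$ is a sum over edges, (6) lets us replace $v$ in that sum by the midpoint of the range of $X$, and the bound becomes $\kappa B^2I/4$.

Also, $\dot v^2=\mathrm{Cov}(X,M)^2\le B^2I/4$. Since $\kappa+1/2<2$, the bounds on $\ddot V$ follow. With (7), they give the bound on $\ddot F$. Concavity extends from $\mathcal D^\circ$ to $\mathcal D$ by continuity. ∎

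### A.3 Proof of Theorem 4.4

We use the following case of Proposition 3 of Bertsekas and Tsitsiklis (2000). Suppose an objective is bounded above and has a Lipschitz gradient, and the gradient estimates are conditionally unbiased with bounded second moments. Then, with the stated step sizes, the objective values converge and the gradients tend to zero almost surely.

These conditions hold here. The first two derivatives of $\log P_\omega(h)$ are uniformly bounded, and both $x|\log x|$ and $x\log^2x$ are bounded on $(0,1]$. The same facts show that $\nabla_\omega F$ is bounded.

We next show that the iterates are bounded. Each estimate $\hat g$ sums to zero over every row $(t,s,a,\cdot)$, and adding a constant to a row does not change $p_\omega$. We may therefore assume that all rows of all iterates sum to zero.

For $e=(t,s,a,s')$ and $\Psi\doteq(X-v)^2-\eta\log(P_\omega/P_{p^0,\mu})$,

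$$\frac{\partial F}{\partial\omega(e)}=d(e)\Big(\mathbb E[\Psi\mid e_t=e]-\mathbb E[\Psi\mid S_{t-1}=s,A_{t-1}=a]\Big).$$

Write $p(e)$ for $p_t(s'|s,a)$, and let $c\doteq\max_{e\in\mathcal E}\log(1/p^0(e))$. Split the log-likelihood ratio into its $T$ terms.

- The terms before step $t$ cancel between the two expectations, by the Markov property.
- In the first expectation, the terms after step $t$ total at most $Tc$.
- In the second, the terms from step $t$ onward total a KL divergence, which is nonnegative.

Some entry in the row of $e$ is nonnegative, so $\log(p_\omega(e)/p^0(e))\le\omega(e)+c$. The expression in parentheses is thus at least $-B^2-\eta(T+1)c-\eta\,\omega(e)$. Hence the partial derivative is nonnegative whenever $\omega(e)\le-\Gamma$, where $\Gamma\doteq B^2/\eta+(T+1)c$.

The martingale $m_k\doteq\sum_{j<k}\alpha_j(\hat g_j-\nabla F(\omega_j))$ is bounded in $L^2$, and hence almost surely bounded. By considering the last time up to $k$ at which $\omega(e)$ exceeded $-\Gamma$, we get

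$$\omega_k(e)\ge\min\{\omega_0(e),-\Gamma\}-\sup_j\alpha_j\cdot\sup_\omega\|\nabla F\|-2\sup_j\|m_j\|.$$

All coordinates are bounded below, and rows sum to zero, so the iterates are bounded.

They therefore have a limit point $\bar\omega$, and $\nabla F(\bar\omega)=0$. On $\mathcal D^\circ$, the row-centered parameter is a smooth function of the occupancy measure. So the occupancy measure of $\bar\omega$ is a stationary point of a concave function, and thus a global maximizer. Since the objective values converge, they converge to the maximum. ∎

### A.4 Proof of Theorem 4.5

**The gradient.** In the notation of Appendix A.1,

$$\dot V=\mathbb E[fM]=\sum_t\mathbb E[f\,(a_t-b_{t-1})]=\langle G_d,u\rangle.$$

For $t=1$, this uses that $u$ sums to zero over the edges leaving each initial state. This verifies (4).

**The tilt identity.** For any $d\in\mathcal D$ we have $\mathbb E_dQ_t(S_t,A_t)=\mathbb E_dW_t(S_t)$. The expectation of $\log(P_{d[w]}/P_{d^0})$ under $P_d$ therefore telescopes, and

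$$\langle w,d\rangle-K(d,d^0)=\mathbb E_\nu W_0(S_0)-K(d,d[w]).\tag{8}$$

**Lemma A.1.** *Let $V$ be continuous on $\mathcal D$ and smooth on $\mathcal D^\circ$, with gradient $G$. Suppose $-LI\le\ddot V\le\eta_cI$ with $0\le\eta_c\le\eta$, and $V-V(d^0)\le R$. Let $F=V-\eta K(\cdot,d^0)$ and $q=(\eta_c+L)/(\eta+L)$. With gradient errors at most $\xi$, Algorithm 1 satisfies*

$$\max F-F(d^n)\le(1+L/\eta)R\min\{q^n,1/n\}+2nT\xi.$$

*Proof.* Let $\Lambda\doteq\eta+L$, and let $\ell_k$ be the linearization of $V$ at $d^k$. By (7), $V-\eta_cK(\cdot,d^k)$ is concave and $V+LK(\cdot,d^k)$ is convex. Both have linearization $\ell_k$ at $d^k$, so

$$\ell_k-LK(\cdot,d^k)\le V\le\ell_k+\eta_cK(\cdot,d^k).$$

Applying (8) to $w_k$ and then to $w_{k+1}$ gives

$$\langle\hat G_k,d\rangle-\eta K(d,d^0)-LK(d,d^k)=\text{const}-\Lambda K(d,d^{k+1}).$$

Any two occupancy measures are within $\ell_1$ distance $2T$. Hence, for every $d\in\mathcal D$,

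$$\begin{aligned}F(d^{k+1})&\ge\ell_k(d^{k+1})-\eta K(d^{k+1},d^0)-LK(d^{k+1},d^k)\\&\ge\ell_k(d)-\eta K(d,d^0)-LK(d,d^k)+\Lambda K(d,d^{k+1})-2T\xi\\&\ge F(d)-q\Lambda K(d,d^k)+\Lambda K(d,d^{k+1})-2T\xi.\end{aligned}$$

Let $d^*$ maximize $F$, and write $\epsilon_k\doteq F(d^*)-F(d^k)$ and $K_k\doteq K(d^*,d^k)$. Taking $d=d^*$ and $d=d^k$ gives, respectively,

$$\epsilon_{k+1}+\Lambda K_{k+1}\le q\Lambda K_k+2T\xi,\qquad\epsilon_{k+1}\le\epsilon_k+2T\xi.$$

Iterating the first inequality gives $\epsilon_n\le q^n\Lambda K_0+2nT\xi$. Summing it gives $\sum_{k=1}^n\epsilon_k\le\Lambda K_0+2nT\xi$. With the second inequality, this yields $\epsilon_n\le\Lambda K_0/n+2nT\xi$. Finally, $F(d^*)\ge F(d^0)$ implies $K_0\le R/\eta$. ∎

For the theorem, apply the lemma with $L=2B^2$ and $R=B^2/4$, using Theorem 4.3. Since $\eta\ge3B^2/(8e)$, the leading constant is at most $4B^2$.

**Running time.** Take $n=\lceil8B^2/\epsilon\rceil$ and $\xi=\epsilon/(4nT)$. A trajectory conditioned on an edge or a state is sampled by running the chain forward and backward from it, with the probabilities given in Appendix A.1.

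Each iteration estimates $\mathbb E_dX$ and at most $2|\mathcal E|$ conditional means. By Hoeffding's inequality, $O(B^4\xi^{-2}\log(n|\mathcal E|/\delta))$ samples for each suffice. The weights satisfy $\|w_k\|_\infty\le\max_j\|\hat G_j\|_\infty/\eta$, so polynomially many bits suffice for all probabilities. Rounding errors are absorbed into $\xi$. ∎

### A.5 Proof of Theorem 5.2

Fix $\theta$, and let $V(d)\doteq\mathbb E_d[\rho_\theta g^2]-v^2$ with $v=\mathbb E_dg$. By (6), $\ddot v=0$, so $\ddot V=\sum_h\ddot P\rho_\theta g^2-2\dot v^2$. Since $\dot v^2\le I/4$, (3) gives

$$-(2\beta+1)I\le\ddot V\le\kappa\beta I.$$

By (7), $\mathcal L$ is concave in $d$. It is convex in $\theta$ by assumption. A continuous convex–concave function on a product of compact convex sets has a saddle point (Sion, 1958).

The gradient of $V$ is (4) with the $f$ stated in Algorithm 2. Lemma A.1 applies with $\eta_c=\kappa\beta$, $L=2\beta+1$ and $R=\beta+1$, and the sampling argument of Appendix A.4 gives the inner running time. Since $\mathcal L$ is bounded, a small enough failure probability gives expected suboptimality $\epsilon$.

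Let $\hat d_i$ be the inner solution at iteration $i$. The vector $\mathcal G_i$ is conditionally unbiased for $\nabla_\theta\mathcal L(\theta_i,\hat d_i)$ and has norm at most $L_\Theta$. By convexity,

$$\mathbb E\langle\mathcal G_i,\theta_i-\theta^*\rangle\ge\mathbb E\big[\mathcal L(\theta_i,\hat d_i)-\mathcal L(\theta^*,\hat d_i)\big]\ge\mathbb E\Phi(\theta_i)-\epsilon-\Phi(\theta^*).$$

With $\alpha=D/(L_\Theta\sqrt n)$, the projection step satisfies

$$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-2\alpha\langle\mathcal G_i,\theta_i-\theta^*\rangle+\alpha^2L_\Theta^2.$$

As in Chen et al. (2026), summing over $i$ and using the convexity of $\Phi$ bounds the expected gap by $D^2/(2\alpha n)+\alpha L_\Theta^2/2+\epsilon$. This is the stated bound. ∎

### A.6 Proof of Theorem 6.1

For a graph without isolated vertices, let $\mathrm{mc}\in[1/2,1]$ be the largest fraction of its edges in a cut. There are constants $c_0<c_1$ such that distinguishing $\mathrm{mc}\le c_0$ from $\mathrm{mc}\ge c_1$ is NP-hard (Håstad, 2001).

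Below, $\mathbb E_{ij}$ averages over a uniformly random ordered pair $(i,j)$ of adjacent vertices. Both $i$ and $j$ then follow the degree-proportional distribution. The divergence of a $\pm1$ coin with mean $x$ from a fair coin is

$$\mathrm{kl}(x)\doteq\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\ge x^2/2.$$

In all constructions, the adversary cannot change the initial distribution, the policy or a deterministic transition. At constant horizon, $F(p)$ can be evaluated in polynomial time. For inner problems it therefore suffices to show that the optimal value is hard to approximate.

**Lemma A.2 (Weak Coupling).** *Let $\mathcal Z$ be a compact metric space, let $J:\mathcal Z\to\mathbb R$ and $C:\mathcal Z^2\to\mathbb R$ be continuous, and let $\mathcal M$ be the set where $J$ attains its maximum $J^*$. As $\delta\downarrow0$, uniformly over graphs,*

$$\max_{z_i\in\mathcal Z}\mathbb E_{ij}\big[J(z_i)+\delta C(z_i,z_j)\big]=J^*+\delta\max_{z_i\in\mathcal M}\mathbb E_{ij}C(z_i,z_j)+o(\delta).$$

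*Proof.* The lower bound is immediate. For the upper bound, let $\bar z$ be a nearest point of $\mathcal M$ to $z$, and fix $\zeta>0$. By uniform continuity, there is $r>0$ such that $C(z,z')\le C(\bar z,\bar z')+\zeta$ when both points are within $r$ of $\mathcal M$. Otherwise, compactness gives $J(z)+J(z')\le2J^*-c$ for a constant $c>0$. For all small $\delta$, both cases give

$$\tfrac12\big(J(z)+J(z')\big)+\delta C(z,z')\le J^*+\delta C(\bar z,\bar z')+\delta\zeta.$$

Averaging over $(i,j)$ completes the proof. ∎

**Step 1: a gadget with two optima.** Since $\eta<\kappa$, there are an MDP, a policy, a point $d\in\mathcal D^\circ$ and a direction with $\frac12\sum_h|\ddot P|>\eta I$. Shrink $\mathbf 1\{\ddot P>0\}$ slightly toward $1/2$ to obtain $f$ with values in $(0,1)$ and $\sum_hf\ddot P>\eta I$.

By (7), $J_0(z)\doteq\mathbb E_zf-\eta K(z,d^0)$ has a positive second derivative at $d$. It thus lies strictly below its concave envelope there. Let $\ell$ be an affine majorant of the envelope that touches it at $d$.

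By compactness and Carathéodory's theorem, the envelope's value at $d$ is attained by a finite convex combination of points of $\mathcal D$. At least two distinct points have positive weight, and $J_0=\ell$ at each of them. So $J_0-\ell$ has at least two maximizers.

By (8), subtracting $\ell$ amounts, up to a constant, to replacing the simulator by a tilted one. After this replacement,

$$J(z)\doteq\mathbb E_zf-\eta K(z,d^0)$$

has a maximizer set $\mathcal M$ with at least two points. Choose an edge whose mass varies over $\mathcal M$. Let $\psi(h)$ be the affine function of that edge's indicator for which $y(z)\doteq\mathbb E_z\psi$ has minimum $-1$ and maximum $1$ on $\mathcal M$.

**Step 2: coupling copies of the gadget.** Given a graph, build one copy of the gadget for each vertex and one state for each graph edge. An episode proceeds as follows.

1. It starts in copy $i$, drawn in proportion to degree, and produces a gadget trajectory $h$.
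2. The policy picks a uniform neighbor $j$, and the process moves deterministically to the state $\{i,j\}$.
3. That state tosses a coin $\tau\in\{\pm1\}$, which is fair in the simulator.

Let $o_{ij}=1$ if $i<j$, and $o_{ij}=-1$ otherwise. For $\theta\in[0,1]$ and a small $\varepsilon>0$, define

$$f_\theta\doteq f(h)+\theta\varepsilon\,o_{ij}\psi(h)\tau-\theta\delta,\qquad\delta\doteq\varepsilon^2/(2\eta).$$

For small $\varepsilon$, its values lie in $(0,1)$. Let $\Psi(\theta)$ be the maximum of $\mathbb Ef_\theta-\eta\,\mathrm{KL}$ over transitions.

The adversary chooses an occupancy measure $z_i$ in each copy and a coin mean $x_{ij}=x_{ji}$ at each state $\{i,j\}$. With $y_i=y(z_i)$, its objective is

$$\mathbb E_{ij}\Big[J(z_i)+\theta\varepsilon\,o_{ij}\frac{y_i-y_j}2\,x_{ij}-\eta\,\mathrm{kl}(x_{ij})\Big]-\theta\delta.$$

We have $\max_x\{bx-\eta\,\mathrm{kl}(x)\}=\eta\log\cosh(b/\eta)=b^2/(2\eta)+O(b^4)$. Maximizing over the coins therefore leaves

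$$\mathbb E_{ij}\big[J(z_i)+\theta^2\delta\,(y_i-y_j)^2/4\big]-\theta\delta+O(\delta^2).$$

The function $\mathbb E_{ij}(y_i-y_j)^2/4$ is convex in $y$. Its maximum over $z_i\in\mathcal M$ is attained with all $y_i=\pm1$, and equals $\mathrm{mc}$. By Lemma A.2, for any $\zeta>0$ we can fix $\varepsilon$, independently of the graph, so that

$$\big|\Psi(\theta)-J^*-\delta(\theta^2\,\mathrm{mc}-\theta)\big|\le\zeta\delta\quad\text{for all }\theta\in[0,1].\tag{9}$$

The construction uses finitely many real constants that do not depend on the graph. As a function of the adversary's transitions, the objective is an average of terms that are uniformly continuous in these constants when supports are preserved. We can thus replace the constants by rationals while keeping (9). The reduction takes polynomial time and has constant horizon.

**Step 3: the inner loop.** With probability $\alpha$, run this MDP and let $X=\sqrt{f_1}$. Otherwise start in an absorbing state and let $X=0$. Then $X\in[0,1]$ and $0\le\mathbb EX\le\alpha$, so

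$$\big|\max F-\alpha\Psi(1)\big|\le\alpha^2.$$

Take $\zeta\le(c_1-c_0)/8$ and a rational $\alpha\le\zeta\delta$. By (9), the optimal values in the two Max-Cut cases are separated by at least $\alpha\delta(c_1-c_0)/2$. Rounding the finitely many values of $X$ preserves a constant gap. This proves (a).

**Step 4: the outer loop.** Append to the MDP of Step 2 a final step with two actions. The target policy follows the policy of Step 2 and then takes the first action. That action gives reward $1$, and all other rewards are $0$.

The behavior policy $\pi_\theta$ agrees with the target until the final step, where it takes the first action with probability $1/(1+f_\theta)$. On target trajectories, $g=1$ and $\rho_\theta=1+f_\theta$. Assumption 5.1 holds with $\beta=1$, and $\Phi=\Psi$.

The quadratic in (9) is minimized at $\theta^\circ=1/(2\,\mathrm{mc})\in[1/2,1]$. Every $\zeta\delta$-optimal $\theta$ satisfies $\mathrm{mc}\,(\theta-\theta^\circ)^2\le3\zeta$, so $|\theta-\theta^\circ|\le\sqrt{6\zeta}$. For small $\zeta$, such a $\theta$ distinguishes the two Max-Cut cases. This proves (b). ∎

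### A.7 Proof of Theorem 6.2

We use two rewards in $\{\pm1\}$, so $B=4$ and $\eta<2$. An affine change of the rewards, with the corresponding rescaling of $\eta$, puts them in $[0,1]$ and preserves $\eta/B^2$.

The episode starts at a degree-proportional vertex $i$, where a fair coin leads to the state $(i,\sigma)$. The policy then acts as follows.

- With probability $1-\delta$, it collects reward $\sigma$ and moves to a state $i'$.
- With probability $\delta$, it collects reward $-\sigma$ and moves to $j'$ for a uniform neighbor $j$.

The primed state tosses a second fair coin, whose outcome is the second reward.

Let $x_i$ and $y_i$ be the adversary's coin means at $i$ and $i'$. Then

$$F+(\mathbb EX)^2=2+\mathbb E_{ij}\big[J(x_i,y_i)-2\delta x_i(y_i+y_j)\big],\qquad J(x,y)\doteq2xy-\eta\,\mathrm{kl}(x)-\eta\,\mathrm{kl}(y).$$

Replace the graph by two disjoint copies of itself, which preserves $\mathrm{mc}$. Take a maximizer of the right-hand side on one copy and its negative on the other. This still maximizes the right-hand side, and it has $\mathbb EX=0$. So $\max F$ equals the maximum of the right-hand side.

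Since $2xy\le x^2+y^2$, with equality only when $x=y$, the maximizers of $J$ are $\pm(x_*,x_*)$. Here $x_*$ is the unique positive solution of $2x=\eta\operatorname{artanh}x$, which exists because $\eta<2$. Lemma A.2 gives

$$\max F=2+J^*-4\delta x_*^2(1-\mathrm{mc})+o(\delta).$$

A small fixed rational $\delta$ yields a constant gap. ∎

### A.8 Proofs of Theorem 6.3 and Proposition 6.4

**Theorem 6.3.** Fix a rational $\alpha\in(0,1/4]$ and an integer $N$, and let $T=2N+2$. For each ordered adjacent pair $(i,j)$, build a *line* of $N$ fair coins. Each coin leads to its own heads or tails state, and then deterministically to the next coin. After the last coin, the process is absorbed.

There are three kinds of episode.

- With probability $1/4$, the episode selects a uniform coin among all lines, and follows a private deterministic path that reaches it at time $T-1$.
- With probability $\alpha$, it starts at a degree-proportional vertex $i$ and tosses a fair coin $\sigma$. The policy picks a uniform neighbor $j$. The episode enters line $(i,j)$ if $\sigma=-1$ and line $(j,i)$ if $\sigma=1$, and is absorbed at time $T$.
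- Otherwise, it starts in the absorbing state.

Let $X=1$ if $S_T$ is a heads state of a line, and $X=0$ otherwise.

Let $x_i$ be the adversary's mean at vertex $i$, let $z_k$ be its mean at line coin $k$, and let $\bar z$ be the average of the $z_k$. The variance is $\phi(\bar z)\doteq v(1-v)$ with $v=(1+\bar z)/8$, so $1/16\le\phi'\le1/8$. For a coin $k$ on line $(i,j)$, put $b_k\doteq\frac{1-x_i}2+\frac{1+x_j}2$. Counting visits gives

$$F=\phi(\bar z)-\eta\alpha\,\mathbb E_{ij}\mathrm{kl}(x_i)-\eta\operatorname*{avg}_k\big(\tfrac14+\alpha Nb_k\big)\mathrm{kl}(z_k).$$

For $c\in[0,1]$, define $\Gamma(c)\doteq\max_{z\in[0,1]}\{\phi(cz/2)-\eta c\,\mathrm{kl}(z)/8\}$. This function is strictly increasing. Indeed, for $c>0$ the maximum exceeds $\phi(0)$ and is attained at some $z>0$, because $\phi'(0)>0=\mathrm{kl}'(0)$. For $c'>c$, the choice $z'=cz/c'$ keeps the first term and strictly lowers the penalty.

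For a lower bound on $\max F$, set $x_i=\pm1$ according to a maximum cut. Then $b_k=0$ on a fraction $\mathrm{mc}/2$ of the lines. Biasing only those lines gives

$$\max F\ge\Gamma(\mathrm{mc})-\eta\alpha\log2.$$

For an upper bound, a line with $b_k<1/2$ has $x_i>0>x_j$. Such lines therefore form a fraction $c/2\le\mathrm{mc}/2$ of all lines. Resetting $z_k=0$ on the other lines lowers $F$ by at most

$$\max_z\big(|z|/8-\eta\alpha Nz^2/4\big)\le\frac1{64\eta\alpha N}.$$

After this reset, Jensen's inequality gives $F\le\Gamma(c)$. Hence $\max F\le\Gamma(\mathrm{mc})+1/(64\eta\alpha N)$.

Choose $\alpha$ small and then $N$ large, so that both error terms are below $(\Gamma(c_1)-\Gamma(c_0))/3$. These choices depend only on $\eta$, so the gap and the horizon are constant. ∎

**Proposition 6.4.** View an episode as a walk from a source to a sink in a finite graph. The first edge draws $S_0$, and a transition after which the episode stops is an edge into the sink. Let $d$ record the expected numbers of edge traversals and state visits. These are affine in the expected transition counts.

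The probability of a walk is again (2): the product of $d$ over its edges, divided by the product of $d$ over its interior vertices. This formula is symmetric in time, so the walk read backward from the sink is also a Markov chain.

Define $a_t$ and $b_t$ as in Appendix A.1, with $b=0$ at the source and the sink. The $Z_t$ are martingale differences for the forward walk, and the $Y_t$ are martingale differences for the backward walk. They are bounded and the length has a geometric tail, which justifies termwise differentiation and summation up to the random length.

Steps 1–3 of Appendix A.1 now apply, with the recursion in Step 2 started at the last edge. They give (3) with $\sqrt2$ in place of $\kappa$. Equations (6) and (7) are unchanged, so the calculation in Appendix A.2 gives $\ddot F\le(\sqrt2B^2-\eta)I\le0$. ∎
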